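# Average Performance of Iterated Thresholding up to Linear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The average case guarantee of Schnass and Vandergheynst for thresholding loses two factors in the sparsity level: the squared dynamic range of the coefficients and the logarithm of the dictionary size. We remove both by repeating a smooth thresholding step logarithmically often. In every unit norm tight frame of $K$ atoms in dimension $d$ with polynomially small coherence, the iteration recovers signals with random support, random signs and arbitrary magnitudes up to sparsity of order $d/\log(eK/d)$. For bounded redundancy this is proportional to the dimension. We also find the exact threshold of a single pass for equal magnitudes and show that a single pass can avoid neither loss.**

## I. Introduction

Thresholding is the cheapest way to look for a sparse representation: one correlates the signal with all atoms and keeps the strongest. Let $\Phi$ be a real or complex $d\times K$ dictionary with unit norm atoms $\varphi_k$ and coherence $\mu=\max_{j\ne k}|\langle\varphi_j,\varphi_k\rangle|$. Worst case coherence arguments guarantee recovery of $S$ atoms only for $S\lesssim\mu^{-1}$, which is at best of order $\sqrt d$ when $K\geq 2d$. Schnass and Vandergheynst showed that random signs lift this barrier. Their bound uses the 2-Babel function,
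$$\mu_2(\Lambda)=\max_{k\notin\Lambda}\Big(\sum_{i\in\Lambda}|\langle\varphi_i,\varphi_k\rangle|^2\Big)^{1/2},\qquad \mu_2(S)=\max_{|\Lambda|=S}\mu_2(\Lambda).$$

**Theorem 1** ([18], Theorem 2b)**.** *Let $y=\Phi x$, where $x$ has $S$ nonzero entries with Rademacher or Steinhaus signs and dynamic range $R=\|x\|_\infty/|x_{\min}|$. Then thresholding misses part of the support with probability at most*
$$2K\exp\Big(-\frac{1}{128\,R^2\mu_2^2(S)}\Big).$$

When $\mu_2^2(S)\approx S/d$, this allows $S\lesssim d/(R^2\log K)$. Later analyses of thresholding cover deterministic signs [1] and non-uniform supports [15], but keep the logarithm and a dependence on the smallest coefficient. The analysis of Orthogonal Matching Pursuit in [17] requires decaying coefficients instead.

Basis Pursuit is insensitive to the magnitudes, but its classical average case bound also contains the logarithm [19]. Chen, Zhang, Ji, Dong and Liu recently removed it at fixed redundancy, first for randomly subsampled unitary matrices [5]. They then obtained the exact Gaussian threshold for deterministic matrices satisfying an $\ell_4$ condition, which for tight frames follows from $\mu=O(K^{-1/2})$ [6]. These results concern the minimiser of a convex program.

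It is natural to ask whether a few passes of thresholding reach the same order of sparsity. The standard guarantees for iterated thresholding assume $S\lesssim\mu^{-1}$ [11] or the restricted isometry property [3], which fails for spikes and sines beyond order $\sqrt d$. Universality theorems for deterministic matrices [8], [10] describe a fixed number of iterations as the dimension grows, and do not give exact recovery. We prove that $O(\log(2SR))$ passes recover a random support exactly as long as
$$S\log(eK/S)\lesssim K/\|\Phi\|^2 .$$
For tight frames the right hand side is $d$, so this is the scaling known for Gaussian matrices.

## II. Theoretical Analysis

We write $H=\Phi^\star\Phi-\mathbb I$. Its submatrix with rows in $A$ and columns in $A'$ is $H_{A,A'}$, and $H_A=H_{A,A}$. Matrix norms are operator norms. A *$p$-random* subset contains each element independently with probability $p$.

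Let $\chi(r)$ equal $0$ for $r\le2$, $1$ for $r\ge3$, and $3(r-2)^2-2(r-2)^3$ in between. Our thresholding function, applied entrywise, is $\eta(w)=\chi(|w|)w$. It is odd and satisfies
$$|\eta(w)|\le|w|,\qquad |w-\eta(w)|\le3. \tag{1}$$
Fix an absolute constant $\kappa\ge1$ such that $\eta$, as a map of $\mathbb R^2$, and its derivative $D\eta$ are $\kappa$-Lipschitz.

| Iterated Thresholding |
|---|
| **start:** $z^0=0$, and $\lambda_0$ is the least integer power of two with $\lambda_0\ge\lVert y\rVert_2$ |
| **repeat:** $z^{t+1}=\lambda_t\,\eta\big((z^t+\Phi^\star(y-\Phi z^t))/\lambda_t\big)$, $\ \lambda_{t+1}=\lambda_t/2$ |
| **reconstruct:** least squares on the indices of the $S$ largest entries of $\lvert z^t\rvert$ |

**Signal Model:**
$$y=\Phi x=\sum_{i\in\Lambda}x_i\varphi_i,\qquad x_i=\varepsilon_i\xi_i,\qquad 1\le|\Lambda|=S<K.$$
The $\xi_i$ are arbitrary nonzero numbers, which may depend on $\Lambda$. The $\varepsilon_i$ are independent Rademacher signs. Steinhaus signs are covered by conditioning, since multiplying them by independent Rademacher signs preserves their law.

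We say that the algorithm *succeeds* if $\Phi_\Lambda$ is injective and
$$\|x-z^t\|_2\le 36\sqrt S\;2^{-t}\|x\|_2\qquad\text{for all }t\ge0. \tag{2}$$
Once $t>\log_2(72SR)$, this error is below $|x_{\min}|/2$, so the reconstruction step returns $x$ exactly.

**Theorem 2.** *Under the above signal model the following hold.*

*a) For all $\alpha,\beta>0$ there are $c',C'>0$ with the following property. If $\mu\le K^{-\alpha}$, the support is uniformly random, and*
$$S\log(eK/S)\le c'K/\|\Phi\|^2, \tag{3}$$
*then $\mathbb P(\text{failure})\le C'K^{-\beta}$.*

*b) Let $\Lambda$ be fixed, let $0<p<1$, and let $B$ be a $p$-random subset of $\overline\Lambda$. Then*
$$\mathbb P(\text{failure})\le \frac{CS^3K}{p}\;\mathbb P\Big(\|H_{\Lambda\cup B}\|>\frac{c}{\sqrt{\log(e/p)}}\Big).$$

*c) If $\Lambda$ is fixed and $\|H_\Lambda\|\le c$, then*
$$\mathbb P(\text{failure})\le CS^3K\exp\big(-c/\mu_2^2(\Lambda)\big).$$

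*The constants $c,C>0$ are absolute.*

Part a) is the main result. At this sparsity wrong atoms do cross the threshold, and which ones do so depends on the signal. We will show that they stay within a fixed family of sets on which the dictionary is well conditioned. This family plays the role of the model in model-based compressed sensing [2].

We need three tools. The first is a deviation inequality for functions whose gradient is controlled only while no earlier deviation has occurred. Let $\varepsilon^i$ denote $\varepsilon$ with its $i$th sign flipped.

**Theorem 3.** *Let $\{\pm1\}^S=E_0\supset E_1\supset\dots\supset E_T$. Suppose that for each $t<T$ there are finitely many odd functions $f_j:\{\pm1\}^S\to\mathbb R$ and levels $r_j\ge0$ such that*
$$\sum_i\big(f_j(\varepsilon^i)-f_j(\varepsilon)\big)^2\le1\quad\text{for }\varepsilon\in E_t,$$
$$E_t\setminus E_{t+1}\subset\bigcup_j\{f_j\ge r_j\},\qquad \sum_je^{-r_j^2/4}\le\delta .$$
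*Then $\mathbb P(\varepsilon\notin E_T)\le256\,ST\delta$.*

The second is Pham's sharp form of the selector theorem of Park and Pham [12]. A family $\mathcal G$ *covers* $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal G$.

**Theorem 4** ([13], from Theorem 1.4 with $s=3$)**.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, and let each $A\in\mathcal F$ carry a probability measure $w_A$ supported on $A$. Suppose that a $p$-random subset $B$ satisfies*
$$\mathbb P\big(w_A(B)\ge7/8\text{ for some }A\in\mathcal F\big)\le1/4.$$
*Then $\mathcal F$ has a cover $\mathcal G$ with $\sum_{G\in\mathcal G}(p/C_0)^{|G|}\le1/2$.*

The third bounds the conditioning of random subdictionaries without a logarithm. For spikes and sines a bound of this kind is due to Tropp [20].

**Theorem 5.** *For all $\alpha,\beta>0$ there are $c_1,C_1>0$ with the following property. If $\mu\le K^{-\alpha}$, $K^{-\alpha/2}\le\tau\le1$ and $p\|\Phi\|^2\le c_1\tau^2$, then a $p$-random set $B$ of atoms satisfies $\mathbb P(\|H_B\|>\tau)\le C_1K^{-\beta}$.*

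We first derive Theorem 2 and then prove Theorems 3 and 5.

*Proof:* [Theorem 2] Put $\theta_0=1/(16\kappa)$. Let $\mathcal U$ be a family of nonempty subsets of $\overline\Lambda$, and call $A\subset\overline\Lambda$ *tame* if it contains no member of $\mathcal U$. Suppose that for some $0<\theta\le\theta_0$, all tame $A,A'$ and all $I\in\mathcal U$,
$$\|H_{\Lambda\cup A',\Lambda\cup A}\|\le\theta_0,\qquad \|H_{I,\Lambda\cup A}\|\le\theta. \tag{4}$$
In Steps 1–4 we show that then
$$\mathbb P(\text{failure})\le CS^3\sum_{I\in\mathcal U}q^{|I|},\qquad q=4\exp\Big(-\frac1{2048\,\theta^2}\Big). \tag{5}$$
Each singleton in $\overline\Lambda$ is either tame or a member of $\mathcal U$. Hence (4) also gives
$$\|H_{\{k\},\Lambda\cup A}\|\le\theta_0\qquad\text{for all $k$ and all tame $A$.} \tag{6}$$

Since $\|H_\Lambda\|\le\theta_0$, the matrix $\Phi_\Lambda$ is injective and the initial threshold is at most $2\|y\|_2\le3\|x\|_2$. Starting from a larger power of two only adds passes that leave $z=0$. We may therefore start from a deterministic $\lambda_0\ge3\|x\|_2$, and it suffices to show $\|x-z^t\|_2\le12\sqrt S\lambda_t$ for all $t$.

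Put $a^t=x/\lambda_t$, $v^t=(x-z^t)/\lambda_t$ and $u^t=Hv^t$. The iteration becomes
$$v^{t+1}=2\big(a^t-\eta(a^t+u^t)\big),\qquad v^0=a^0. \tag{7}$$
All these vectors are odd functions of $\varepsilon$. Define
$$A_t=\{k\notin\Lambda:|u^t_k|>1\},\qquad E_t=\{\varepsilon:A_0,\dots,A_{t-1}\text{ are tame}\},$$
and $A_{-1}=\emptyset$. The vector $v^t$ is supported on $\Lambda\cup A_{t-1}$.

*Step 1: size of the error.* By (1), $|v_k^{t+1}|\le2|u^t_k|+6$ on $\Lambda$ and $|v_k^{t+1}|\le2|u^t_k|$ elsewhere. On $E_{t+1}$, (4) therefore gives $\|v^{t+1}\|_2\le6\sqrt S+\frac12\|v^t\|_2$. By induction,
$$\|v^t\|_2\le12\sqrt S\qquad\text{on }E_t. \tag{8}$$
So the algorithm succeeds on $\bigcap_tE_t$.

*Step 2: sensitivity to the signs.* Let $J^t(\varepsilon)$ be the $K\times S$ matrix with columns $v^t(\varepsilon^i)-v^t(\varepsilon)$, $i\in\Lambda$. Write $\|\cdot\|_{\mathbb R}$ for the operator norm on real input vectors. We claim that on $E_t$ the rows of $J^t$ outside $\Lambda\cup A_{t-1}$ vanish and
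$$\|J^t\|_{\mathbb R}\le16. \tag{9}$$

This is clear for $t=0$. Assume it for $t$, let $\varepsilon\in E_{t+1}$, and put $N=HJ^t$. By (6), every entry of $N$ has modulus at most $16\theta_0\le1$. For $k\notin\Lambda\cup A_t$ we thus have $|u_k^t|\le2$ at $\varepsilon$ and at every $\varepsilon^i$. So row $k$ of $J^{t+1}$ vanishes.

For $k\in\Lambda\cup A_t$ put $w_k=a^t_k+u^t_k$. Then
$$J^{t+1}_{ki}=-2\big(\eta(w_k+N_{ki})-\eta(w_k)\big)+\Delta_{ki},$$
where $\Delta$ accounts for flipping $a^t_i$ and vanishes unless $k=i$. For fixed $u$, (1) shows that $a-\eta(a+u)$ lies within distance $3$ of $-u$ for every $a$. Hence $\|\Delta\|\le12$. Taylor's formula gives
$$\eta(w_k+N_{ki})-\eta(w_k)=D\eta(w_k)N_{ki}+Q_{ki},\qquad|Q_{ki}|\le\tfrac\kappa2|N_{ki}|^2 .$$

By (4), the rows of $N$ in $\Lambda\cup A_t$ form a matrix of $\|\cdot\|_{\mathbb R}$-norm at most $1/\kappa$. As $D\eta(w_k)$ is real linear, the linear term has $\|\cdot\|_{\mathbb R}$-norm at most $1$. The same submatrix has squared column norms at most $\kappa^{-2}$. Separating real and imaginary parts, its squared row norms are at most $2\kappa^{-2}$. All absolute row and column sums of $Q$ are therefore at most $1$, and Schur's test gives $\|Q\|\le1$. Altogether $\|J^{t+1}\|_{\mathbb R}\le12+2(1+1)=16$.

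*Step 3: few passes can fail.* Call pass $s$ *quiet* if no $|a_i^s|$ lies in $(S^{-1/2},4S^{1/2})$. This does not depend on $\varepsilon$. With $\chi_k=\chi(|a_k^s+u_k^s|)$, (7) reads
$$v_k^{s+1}=2(1-\chi_k)a_k^s-2\chi_ku_k^s.$$
On $E_{s+1}$ we have $\|u^s\|_\infty\le\sqrt S$ by (6) and (8). So $\chi_k=1$ whenever $|a^s_k|\ge4\sqrt S$, and a quiet pass satisfies $\|v^{s+1}\|_2\le2+\frac12\|v^s\|_2$.

Let $\ell=\lceil\log_2(2S)\rceil$. If pass $t$ directly follows $\ell$ quiet passes, then $\|v^t\|_2\le4+12\sqrt S\,2^{-\ell}\le16$ on $E_t$. By (6), $A_t$ is then empty, so $E_{t+1}=E_t$. Each $|a_i^s|$ doubles in every pass, so it prevents at most $\ell+1$ consecutive passes from being quiet. Thus $E_{t+1}\ne E_t$ for at most $\ell+2\ell S\le CS^2$ values of $t$.

*Step 4: probability of leaving the tame sets.* For $I\in\mathcal U$ and $\omega\in\{\pm1,\pm\mathrm i\}^I$ define the odd function
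$$f_{I,\omega}=\frac{1}{16\,\theta\sqrt{|I|}}\operatorname{Re}\sum_{k\in I}\omega_ku_k^t .$$
By (4) and (9), it satisfies the gradient condition of Theorem 3 on $E_t$. If $\varepsilon\in E_t\setminus E_{t+1}$, then some $I\in\mathcal U$ lies in $A_t$, and for a suitable $\omega$,
$$f_{I,\omega}(\varepsilon)\ge r_I:=\frac{\sqrt{|I|}}{16\sqrt2\,\theta}.$$
Since $4^{|I|}e^{-r_I^2/4}=q^{|I|}$, applying Theorem 3 to the distinct sets among the $E_t$ proves (5).

*Part c).* Take $c\le\min(\theta_0,1/2048)$. For $\mu_2(\Lambda)\geq\theta_0$ the bound is trivial if $C$ is large. Otherwise let $\mathcal U$ consist of all singletons in $\overline\Lambda$. Only the empty set is tame, so (4) holds for every $\theta\in(\mu_2(\Lambda),\theta_0]$. Let $\theta$ decrease to $\mu_2(\Lambda)$ in (5).

*Part b).* Put $\tau=c/\sqrt{\log(e/p)}$ and
$$M(A)=\max_{k\notin\Lambda}\|H_{\Lambda\cup A\cup\{k\}}\|,\qquad \delta=\frac Kp\,\mathbb P(\|H_{\Lambda\cup B}\|>\tau).$$
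The set $B\cup\{k\}$ is distributed as $B$ conditioned on $k\in B$. Hence $\mathbb P(M(B)>\tau)\le\delta$. We may assume $\delta\le1/4$, which forces $M(\emptyset)\le\tau$.

Let $\mathcal F=\{A\subset\overline\Lambda:M(A)>2\tau\}$. For $A\in\mathcal F$ choose a maximising $k$. Let $g$ be a unit eigenvector of $H_{\Lambda\cup A\cup\{k\}}$ with eigenvalue $\pm M(A)$, extended by zero. It cannot vanish on $A$, because $M(\emptyset)\le\tau$. Let $w_A(j)$ be proportional to $|g_j|^2$ for $j\in A$.

If $w_A(B)\ge7/8$, the restriction $g'$ of $g$ to $A\setminus B$ satisfies $\|g'\|_2^2\le1/8$. The eigenvalue equation then gives
$$|\langle H(g-g'),g-g'\rangle|\ge M(A)\big(1-2\|g'\|_2^2\big)-|\langle Hg',g'\rangle|\ge\tfrac58M(A)>\tau,$$
so $M(B)>\tau$. The event in Theorem 4 thus has probability at most $\delta$.

We deduce that $\mathcal F$ has a cover $\mathcal G$ by nonempty sets with
$$\sum_{G\in\mathcal G}(p/C_0)^{|G|}\le4\delta. \tag{10}$$
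If $\delta=0$, then $\mathcal F$ is empty. Otherwise take $\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$ disjoint copies of $\overline\Lambda$, each with its copy of $\mathcal F$. Theorem 4 applies to their union and gives a cover whose sum is at most $1/2$. In particular, its members are nonempty. The members lying in any one copy cover that copy of $\mathcal F$, and the copy with the smallest sum gives (10).

Let $\mathcal U$ consist of the inclusion-minimal sets among those $I$ with $I\subset G$ and $|I|\ge|G|/2$ for some $G\in\mathcal G$. A union of two tame sets contains no member of $\mathcal G$, so $M(A\cup A')\le2\tau$ for tame $A,A'$. By minimality, every $I\in\mathcal U$ is a tame set plus one point. Thus (4) holds with $\theta=2\tau$, provided $c\le\theta_0/2$. For a small enough absolute constant $c$,
$$2\sqrt q=4(p/e)^{1/(16384c^2)}\le \min(1,p/C_0) .$$
Consequently
$$\sum_{I\in\mathcal U}q^{|I|}\le\sum_{G\in\mathcal G}2^{|G|}q^{|G|/2}\le4\delta,$$
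and b) follows from (5).

*Part a).* We may assume that $K$ is large. Apply b) conditionally on $\Lambda$ with $p=S/K$, and average over $\Lambda$. This gives
$$\mathbb P(\text{failure})\le CK^4\,\mathbb P(\|H_{\Lambda\cup B}\|>\tau).$$
Let $B_1,B_2$ be independent $p$-random sets of atoms. A binomial variable with integer mean has that mean as a median, so $\mathbb P(|B_1|\ge S)\ge1/2$. Given this event, a uniform $S$-subset of $B_1$ is distributed as $\Lambda$. Therefore
$$\mathbb P(\|H_{\Lambda\cup B}\|>\tau)\le2\,\mathbb P(\|H_{B_1\cup B_2}\|>\tau).$$
The set $B_1\cup B_2$ has density at most $2p$, and $\tau\ge c/\sqrt{\log(eK)}\ge K^{-\alpha/2}$. For small $c'$, (3) gives $2p\|\Phi\|^2\le c_1\tau^2$. Theorem 5 with $\beta+4$ in place of $\beta$ completes the proof. □

The next proof replaces the uniform measure on $E_t$ by an extremal measure for a logarithmic Sobolev functional. Such extremals go back to Rothaus [14], and the repeated removal of bad sets resembles expander pruning [16]. Oddness combined with a global Lipschitz bound is used for a thresholding recursion with Gaussian input in [5].

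*Proof:* [Theorem 3] We may assume $T\geq1$ and $256ST\delta\le1$. For a probability density $h$ with respect to the uniform measure, put $h^i(\varepsilon)=h(\varepsilon^i)$ and, with $0/0=0$,
$$m_i=\frac{h-h^i}{h+h^i},\qquad \mathcal D(h)=\mathbb E\sum_i(h+h^i)m_i^2,\qquad\Psi(h)=\mathcal D(h)-\mathbb E[h\log h].$$
The logarithmic Sobolev inequality on the cube [4, Theorem 5.1] states that
$$\mathbb E[h\log h]\le\tfrac12\,\mathbb E\sum_i\big(\sqrt h-\sqrt{h^i}\big)^2 .$$
The right side is at most $\frac12\mathcal D(h)$. Together with Jensen's inequality this yields
$$\Psi(h)\ge\mathbb E[h\log h]\ge-\log\mathbb P(h>0)\ge\mathbb P(h=0). \tag{11}$$

Let $\Psi_t$ be the minimum of $\Psi$ over densities supported in $E_t$. By (11), it suffices to prove by induction that such densities exist and that $\Psi_t\le32St\delta$. We have $\Psi_0=0$. Assume the claim for some $t<T$, so that $\Psi_t\le1/8$. Let $h$ be a minimiser and $\nu$ the measure with density $h$.

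Let $\tilde h$ be any density supported in $\{h>0\}$, with ratios $\tilde m_i$. Expanding $\tilde m_i^2$ around $m_i$ and using the symmetry $\varepsilon\leftrightarrow\varepsilon^i$ gives $\mathcal D(\tilde h)=\mathcal R(\tilde h)+\mathbb E[\tilde hV]$, where
$$\mathcal R(\tilde h)=2\,\mathbb E\Big[\tilde h\sum_i(\tilde m_i-m_i)^2\Big],\qquad V=\sum_i(4m_i-2m_i^2).$$
The term $\mathcal R$ vanishes to second order at $\tilde h=h$. The Lagrange condition at $h$ therefore says that $V-\log h$ is constant on $\{h>0\}$. It follows that
$$\Psi(\tilde h)=\Psi_t+\mathcal R(\tilde h)-\mathbb E[\tilde h\log(\tilde h/h)]. \tag{12}$$

We use (12) twice. First let $f=f_j$ and take $\tilde h$ proportional to $he^{sf}$, with $s\in\mathbb R$. Where $h,h^i>0$ we have $m_i=\tanh(\frac12\log(h/h^i))$, so
$$|\tilde m_i-m_i|\le\tfrac12|s|\,|f(\varepsilon^i)-f(\varepsilon)|.$$
Where $h>0=h^i$ we have $\tilde m_i=m_i=1$. Hence $\mathcal R(\tilde h)\le s^2/2$. By minimality of $h$, (12) gives $\mathbb E[\tilde h\log(\tilde h/h)]\le s^2/2$.

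For $\phi(s)=\log\mathbb E_\nu e^{sf}$ this reads $s\phi'(s)-\phi(s)\le s^2/2$. Integrating, as in Herbst's argument, gives $\phi(s)\le s\,\mathbb E_\nu f+s^2/2$. Thus
$$\nu\big(\pm(f-\mathbb E_\nu f)\ge r\big)\le e^{-r^2/2}\qquad(r\ge0).$$
By (11) and Pinsker's inequality, $\nu$ is within $1/4$ of the uniform measure in total variation. As $f$ is odd, $\nu(f\le0)\ge1/4$, which forces $\mathbb E_\nu f\le2$. So
$$\nu(f\ge r)\le e^{-(r-2)_+^2/2}\le e^{2-r^2/4}.$$
The set $F=E_t\setminus E_{t+1}$ therefore has $\nu(F)\le8\delta\le1/2$.

Next take $\tilde h=h\mathbf 1_{E_{t+1}}/(1-\nu(F))\le2h$. Where $\tilde h>0$, the ratio $\tilde m_i$ differs from $m_i$ only if $\varepsilon^i\in F$. In that case $\tilde m_i=1$ and
$$h(\tilde m_i-m_i)^2=\frac{4h(h^i)^2}{(h+h^i)^2}\le h^i .$$
Hence $\mathcal R(\tilde h)\le4S\nu(F)\le32S\delta$. Relative entropy is nonnegative, so (12) gives $\Psi_{t+1}\le\Psi_t+32S\delta$. □

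For Theorem 5 we add the atoms at random times and let a resolvent evolve as a martingale, in the spirit of the method of characteristics [22].

*Proof:* [Theorem 5] We may assume that $K$ is large. Fix a sign and put
$$W=\pm3H/\tau,\qquad b=18\|\Phi\|^2/\tau^2,\qquad s_*=-\log(1-p)\le2p .$$
From $H^2\preceq\|\Phi\|^2(H+2\mathbb I)$ we get $W^2\preceq b(\mathbb I+H/2)$. Also $\|W\|\le b$. Let $n=\lfloor\frac\alpha4\log_2K\rfloor$, and let $L$ be a large multiple of $\log K$, depending on $\beta$. For small $c_1$ we have $bs_*\le\min(1/6,n/L)$.

Give each atom an independent Poisson clock of rate one, and let $B$ be the set of atoms whose clock rings by time $s_*$. Start two Hermitian matrices at $X=W$ and $Y=\mathbb I+H/2$. When clock $j$ rings, update them simultaneously by
$$X\mapsto X+Xe_je_j^\star X,\qquad Y\mapsto(\mathbb I+Xe_je_j^\star)\,Y\,(\mathbb I+e_je_j^\star X).$$
Between rings let
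$$X'=-X^2,\qquad Y'=-XY-YX-X\operatorname{diag}(Y)X .$$
These drifts exactly compensate the jumps, so all entries are local martingales. We show that
$$m(s)=\max_{i,k}\max\big(|X_{ik}|,\ |(Y-\mathbb I)_{ik}|/L\big)$$
stays below $1/L$ with high probability, and then deduce the bound on $H_B$.

*Row norms.* As long as $m\le1/L$ we have $Y_{jj}\le2$. Put $\gamma(s)=be^{4bs}\le2b$ and $\Gamma=\gamma Y-X^2$. Initially $\Gamma\succeq0$. At a jump $\Gamma$ undergoes the same congruence as $Y$. Between jumps,
$$\Gamma'=(2b\mathbb I-X)\Gamma+\Gamma(2b\mathbb I-X)+X\big(4b\mathbb I-\gamma\operatorname{diag}(Y)\big)X .$$
The last term is positive semidefinite, so $\Gamma\succeq0$ persists by variation of constants. In particular, $\sum_j|X_{ij}|^2\le\gamma Y_{ii}\le4b$.

*Entries.* We have $m(0)\le m_0:=3K^{-\alpha/2}$ and $2^nm_0\le1/L$. Divide $[0,s_*]$ into $n$ equal intervals, numbered $r=0,\dots,n-1$. Suppose $m\le\bar m:=2^rm_0$ at the start of interval $r$, and stop the process if $m$ reaches $2\bar m$ during it. Until then, a ring of clock $j$ changes $X_{ik}$ and $Y_{ik}/L$ by at most
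$$6\bar m\big(|X_{ij}|+|X_{jk}|\big)+2\bar m(\mathbb I_{ij}+\mathbb I_{jk})/L\le16\bar m/L .$$
By the row bound, the squares of these changes sum over $j$ to at most $C\bar m^2b$. The predictable quadratic variation on the interval is therefore at most $C\bar m^2bs_*/n\le C\bar m^2/L$.

We use Freedman's inequality in continuous time [21, Lemma 2.1]. A real martingale with jumps at most $a$ and predictable quadratic variation at most $v$ ever moves by $u$ from its initial value with probability at most $2\exp(-u^2/(2v+2au))$. Apply this with $u=\bar m/2$ to the real and imaginary parts of all entries, on all intervals. The probability of ever stopping is at most $CnK^2e^{-L/C}\le K^{-\beta}$, by the choice of $L$.

*Conclusion.* Assume that the process is never stopped. Let $D$ be the diagonal matrix which starts at $0$ and gains $e_je_j^\star/(1+X_{jj})$ when clock $j$ rings, with $X_{jj}$ taken before the jump. Put $Z=D-s\mathbb I$. Then $\mathbb I-ZW$ stays invertible and
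$$X=W(\mathbb I-ZW)^{-1}.$$
Indeed, between jumps both sides solve $X'=-X^2$, and $\det(\mathbb I-ZW)$ has the bounded logarithmic derivative $\operatorname{tr}X$. Adding $\zeta e_je_j^\star$ to $D$ multiplies the determinant by $1-\zeta X_{jj}$, which is positive for $0\le\zeta\le1/(1+X_{jj})$. At the upper endpoint, the Sherman–Morrison formula gives exactly the jump of $X$.

With $U=W(\mathbb I+sW)^{-1}$ we have $\mathbb I-ZW=(\mathbb I-DU)(\mathbb I+sW)$. If the jumps of $D$ are interpolated as above, the Hermitian matrix $D^{1/2}UD^{1/2}$ moves continuously from $0$ and never has eigenvalue $1$. Its largest eigenvalue at time $s_*$ is thus below $1$. Since $D_{jj}\ge1/2$ on $B$, we get $U_B\preceq2\mathbb I$.

Finally $s_*\|W\|\le1/2$ implies $W\preceq U+2s_*W^2$, and so
$$W_B\preceq2\mathbb I+\tfrac13(\mathbb I+H_B/2).$$
With probability at least $1-2K^{-\beta}$ this holds for both signs. Then $\|H_B\|\le\frac79\tau+\frac1{18}\|H_B\|$, and hence $\|H_B\|<\tau$. □

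Compared with Theorem 1, part c) of Theorem 2 removes $R^2$ from the exponent for well conditioned supports. Part a) also replaces $\log K$ by $\log(eK/S)$. The dynamic range now affects only the number of passes. The proof uses the smoothness of $\eta$, so it does not cover a discontinuous threshold, and we have not optimised the constants.

## III. Comparison and Examples

### A. One Pass in Growing Dimensions

A single pass can avoid neither loss in Theorem 1. For the dynamic range, take the Dirac–Fourier dictionary and $y=\pm e_1\pm e_2/(3\sqrt d)$. Every Fourier atom is more strongly correlated with $y$ than $e_2$ is, so thresholding fails already for $S=2$.

For the logarithm we can give the exact threshold. Its form is that of the boundary for support recovery in additive Gaussian noise, see Gao and Stoev [9].

**Theorem 6.** *Fix $\alpha>0$ and $0<\gamma<1$. Consider real unit norm tight frames with $K\ge2d$, $\mu\le K^{-\alpha}$ and $K\to\infty$. Let $\Lambda$ be uniformly random, let $x_i=\varepsilon_i$, and put*
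$$S_*=\frac{dK}{2(K-d)\big(\sqrt{\log K}+\sqrt{\log d}\big)^2}.$$
*The probability that the $S$ largest values of $|\langle y,\varphi_k\rangle|$ identify $\Lambda$ tends to $1$ if $S\le(1-\gamma)S_*$, and to $0$ if $(1+\gamma)S_*\le S\le d$.*

*Proof:* Put
$$\sigma^2=\frac{S(K-d)}{dK},\qquad\sigma_*=\frac1{\sqrt{2\log K}+\sqrt{2\log d}},$$
so that $S/S_*=\sigma^2/\sigma_*^2$. Tightness gives $H^2=(K/d-2)H+(K/d-1)\mathbb I$. The diagonal of this identity shows that $d\ge K^{2\alpha}/2$.

The correlations are $x+u$ with $u=Hx$. Given $\Lambda$, the covariance of $u$ is $\Sigma_{jk}=\sum_{i\in\Lambda}H_{ji}H_{ik}$. Its mean over $\Lambda$ is $\sigma^2\mathbb I_{jk}+O(\mu)$. The summands are bounded by $\mu^2$, and their second moments sum to at most $\mu^2\sigma^2$. Bernstein's inequality for sampling without replacement gives, with probability tending to one,
$$\max_{j,k}|\Sigma_{jk}-\sigma^2\mathbb I_{jk}|=O(\mu\log K). \tag{13}$$

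Let $S\le(1-\gamma)S_*$. Then $\Sigma_{kk}\le(1-\gamma/2)\sigma_*^2$ for all $k$. By Hoeffding's inequality and a union bound, with probability tending to one, $|u_k|<\sigma_*\sqrt{2\log K}$ off $\Lambda$ and $|u_i|<\sigma_*\sqrt{2\log d}$ on $\Lambda$. These two levels sum to $1$, so the support is identified.

Now let $(1+\gamma)S_*\le S\le d$. Choose $\Lambda'\subset\Lambda$ uniformly of size $\lfloor S/\log^3K\rfloor$, so that $\log|\Lambda'|\sim\log d$. By the analogue of (13) for $\Lambda'$ and Hoeffding's inequality, these atoms contribute $o(\sigma)$ to all entries of $u$ with probability tending to one. Condition on their signs, and let $u'$ be the contribution of $\Lambda\setminus\Lambda'$.

Both $(u'_k)_{k\notin\Lambda}$ and $(-x_iu'_i)_{i\in\Lambda'}$ are sums of independent centred vectors with entries bounded by $\mu$. Their covariances have entries $\sigma^2(\mathbb I_{jk}+o(1))$, uniformly in $j,k$. By [7, Proposition 2.1], the maximum of such a sum is within Kolmogorov distance
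$$O\big((\mu^2\sigma^{-2}\log^7K)^{1/6}\big)=o(1)$$
of the maximum of a centred Gaussian vector with the same covariance. By Slepian's inequality and a union bound, the maximum of $N$ such Gaussians is $(1+o(1))\sigma\sqrt{2\log N}$ in probability.

Put $P=\sigma\sqrt{2\log K}$ and $Q=\sigma\sqrt{2\log d}$. With probability tending to one, some wrong atom has correlation $(1+o(1))P$ and some correct atom has absolute correlation $|1-(1+o(1))Q|$. If $P\le2$, the wrong atom wins, because $Q\le P$ and $P+Q\ge\sqrt{1+\gamma}$. If $P>2$, it beats any fixed correct atom, whose absolute correlation is at most $1+o(P)$ by Chebyshev's inequality. □

### B. An Application to Unions of Bases

The union of the Dirac and DCT bases has $K=2d$, $\|\Phi\|^2=2$ and $\mu\le\sqrt{2/d}$. Theorem 6 places the threshold of a single pass at $S_*\sim d/(4\log d)$. The constant $1/4$ is close to the value $0.3$ fitted to the simulations in [18], whereas Theorem 1 gives about $1/128$.

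For the same dictionary, Theorem 2a) gives exact recovery with high probability up to a fixed fraction of $d$, whatever the magnitudes. This order is optimal, since more than $d$ atoms are linearly dependent. Each pass takes two fast transforms, so the support is found in $O(d\log d\,\log(dR))$ operations.

The redundancy may also grow with the dimension. A union of $r$ mutually unbiased bases, $2\le r\le d+1$, is a tight frame with $\mu=d^{-1/2}\le K^{-1/6}$. Iterated thresholding therefore recovers $S\lesssim d/\log(er)$ atoms with high probability, with a constant independent of both $r$ and $d$.
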